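# Distribution-free tail bounds and optimality of a permutation test for block designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the likelihood ratio like permutation statistic $\Lambda$ of Samonenko and Robinson in an arbitrary block design with $k$ treatments. We prove that, whatever the design and the responses, the permutation tail of $2\Lambda$ is at most a constant, depending only on $k$, times the chi-squared tail with $2(k-1)$ degrees of freedom. This doubling of the classical degrees of freedom cannot be avoided. For blocks of bounded size we deduce that, on every data set, the $p$-value of $\Lambda$ is within a logarithmic factor of the smallest $p$-value given by any convex function of the treatment totals. Finally, for complete blocks with $k\ge3$, we show that $\Lambda$ and $F$ have equal Bahadur slopes under normal errors. Under every other error distribution with a finite mean, $\Lambda$ has the strictly larger slope at almost every alternative for which the treatments overlap.

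## 1. Introduction

The analysis of an experiment through its randomization goes back to Fisher (1935). In randomized blocks the usual statistic is $F$, whose large sample power as a permutation test was found by Robinson (1973). Kolassa and Robinson (2011) proposed replacing sums of squares by likelihood ratio like statistics, and Samonenko and Robinson (2015) developed such a statistic, $\Lambda$, for $k$ treatments in $b$ complete blocks. They identified its domain with a polytope, evaluated it on the boundary and obtained saddlepoint approximations with relative error $O(1/b)$.

Those approximations require moment and smoothness conditions on the responses. On the scale used here they apply below $b\log k$, whereas $\Lambda$ can reach $b\log k!$. The evidence for preferring $\Lambda$ to $F$ in power came from simulations, which suggested no loss under normal errors and a gain under long tailed errors. Incomplete blocks and restricted randomization were left open.

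We give a theory of $\Lambda$ that makes no assumption about the responses. The main inequality is
$$
\mathbf P(\Lambda\ge x)\le k!\,(e\lceil x\rceil)^{k-2}e^{-x},\qquad x>0 .
$$
It holds for every block design, it does not involve the number or sizes of the blocks, and its order in $x$ is exact. For blocks of bounded size it leads to an optimality property on each data set: if any convex statistic of the treatment totals is significant at level $\alpha$, even one chosen after seeing the data, then $\Lambda$ is significant at a level of order $\alpha\log^{k-1}(1/\alpha)$. We also show that the normal distribution is the only error distribution under which $F$ is as efficient as $\Lambda$ in the sense of Bahadur (1971).

A bound free of the sample size is not a general property of likelihood ratios. The statistic $\Lambda$ is the log likelihood ratio of a conditional logistic model in which the responses act as covariates. For binary logistic regression with $n$ observations and $d$ arbitrary covariates, Chardon, Pathak and Zhivotovskiy (2026) showed that the worst case quantiles tend to infinity with $n$ as soon as $d\ge2$, and have order $d\log(en/d)+\log(1/\alpha)$ when $d\ge3$. Our bound comes from a correlation inequality special to permutations. The closest positive result known to us is that of Agrawal (2020), who bounded the moment generating function of the multinomial likelihood ratio statistic by that of a chi-squared variable with doubled degrees of freedom. The idea that a likelihood ratio beats a quadratic form at small levels is due to Hoeffding (1965), also for the multinomial. Our last theorem has the same form as the result of Chernoff and Savage (1958) on the Pitman efficiency of normal scores.

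Section 2 defines the statistic for a general block design. Section 3 gives the tail bound and its sharpness. Section 4 compares $\Lambda$ with other statistics on a fixed data set, and Section 5 compares it with $F$ under the two-way model. The proofs are in Sections 6–8.

## 2. The statistic $\Lambda$ for a general block design

There are $k\ge2$ treatments and $b\ge1$ blocks. Block $i$ has $n_i$ units, of which $n_{ij}\ge0$ receive treatment $j$. The responses are arbitrary real numbers, centered to have sum zero in each block. They may be tied, binary or replaced by ranks. We hold them fixed, and write $\mathbf P$ and $\mathbf E$ for the distribution under which treatments are allocated uniformly at random within blocks, independently between blocks.

Let $S=(S_1,\dots,S_k)^T$ be the vector of treatment totals and let $s$ be its observed value. Then $\mathbf ES=0$ and $\sum_jS_j=0$. Define
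$$
K(t)=\log\mathbf Ee^{t^TS},\qquad \Lambda(y)=\sup_{t\in\mathbf R^k}\{t^Ty-K(t)\}. \tag{1}
$$
In a complete block design every $n_{ij}$ is 1, and $\Lambda(s)$ is $b$ times the statistic of Samonenko and Robinson (2015). We never require the supremum to be attained, so points on the boundary of their admissible domain are included.

For a real function $T$ of the totals, the permutation $p$-value is
$$
p_T=\mathbf P\bigl(T(S)\ge T(s)\bigr).
$$
We call $T$ quasi-convex if all the sets $\{y:T(y)<c\}$ are convex. It is enough that $T$ be defined on the convex hull of the support of $S$. Examples are $\Lambda$, any linear contrast, the range of the treatment means and the largest difference from a control. The $F$-statistic is an increasing function of a positive semidefinite quadratic form in $S$, so it is also covered. For complete blocks, $p_F=\mathbf P(|S|\ge|s|)$.

**Remark.** The setting includes balanced and unbalanced incomplete blocks. It also includes a test of one factor by permutation within the levels of the others, as in Brown and Maritz (1982). The case $b=1$ is the one-way design. There (1) uses the exact cumulant generating function, so it differs from the statistic of Kolassa and Robinson (2011), which is defined by conditioning independent variables.

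## 3. Tail probabilities of $\Lambda$

Let $U_l=S_1+\dots+S_l$ and $U=(U_1,\dots,U_{k-1})^T$. For complete blocks, partial sums of this kind define the faces of the admissible domain. If $t_1\ge\dots\ge t_k$ and $g_l=t_l-t_{l+1}$, then $t^TS=g^TU$. Put
$$
H(g)=\log\mathbf Ee^{g^TU},\qquad H_l(u)=\log\mathbf Ee^{uU_l}.
$$
Thus $H_l$ belongs to the two-treatment experiment obtained by pooling the first $l$ treatments and pooling the rest.

**Theorem 1.** *For all $g\in[0,\infty)^{k-1}$ and $l=1,\dots,k-1$,*
$$
\frac{\partial H}{\partial g_l}(g)\ge H_l'(g_l).
$$

This inequality allows the region $\{\Lambda\ge x\}$ to be covered by orthants whose number does not depend on the data.

**Theorem 2.** *For every block design, all responses and all $x>0$,*
$$
\mathbf P\bigl(\Lambda(S)\ge x\bigr)\le k!\,(e\lceil x\rceil)^{k-2}e^{-x}. \tag{2}
$$

Write $Q_\nu(x)=P(\chi^2_\nu\ge x)$, so that $Q_{2k-2}(2x)=e^{-x}\sum_{j=0}^{k-2}x^j/j!$.

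**Theorem 3.** *For all $x>0$,*
$$
\sup\mathbf P\bigl(\Lambda(S)>x\bigr)\ge Q_{2k-2}(2x),
$$
*where the supremum is over complete block designs with $k$ treatments, any number of blocks and any responses.*

Since $(1+x)^{k-2}\le(k-2)!\sum_{j\le k-2}x^j/j!$, the two theorems give
$$
Q_{2k-2}(x)\le\sup\mathbf P\bigl(2\Lambda(S)\ge x\bigr)\le k!\,(k-2)!\,e^{k-2}\,Q_{2k-2}(x).
$$
Under the usual regularity conditions $2\Lambda$ is asymptotically $\chi^2_{k-1}$. Up to a constant factor in the tail, the cost of removing every condition is to double the degrees of freedom.

**Remark.** A factor $k!$ is present even for well behaved data. For complete blocks without ties, $\Lambda$ takes the value $x=b\log k!$ at the $k!$ vertices of the polytope, which have total probability $k!\,e^{-x}$.

**Remark.** Theorem 1 does not follow from positive correlation of the $U_l$ under tilting, which can fail. For one complete block with responses $1,0,-1$ and $g_1=g_2=u$, the mixed derivative of $H$ is $-e^{-2u}+O(e^{-3u})$ as $u\to\infty$.

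## 4. Comparison of $\Lambda$ with other statistics

**Theorem 4.** *Suppose that no block has more than $m$ units, and let $C_m=676\,(m!)^6$. For all responses, every observed allocation and every quasi-convex $T$,*
$$
p_T\ge\frac{e^{-\Lambda(s)}}{C_m\{1+\Lambda(s)\}}. \tag{3}
$$
*Consequently, if $p_T\le\alpha\le1$ for some quasi-convex $T$, then*
$$
p_\Lambda\le k!\,e^{k-2}C_m\,\alpha\{1+\log(1/\alpha)\}^{k-1}. \tag{4}
$$

The theorem is an inclusion between rejection regions. Under any alternative, therefore, the $\Lambda$-test at the level on the right of (4) has at least the power of every quasi-convex test at level $\alpha$.

The statistic $T$ may be chosen after seeing $s$. Hence the right side of (4) also bounds $\mathbf P(\min_Tp_T\le\alpha)$, which gives a permutation counterpart of Scheffé's allowance for searching over contrasts.

Taking $T=\Lambda$ in (3) and using (2), we also obtain
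$$
|\log p_\Lambda+\Lambda(s)|\le C\log\{2+\Lambda(s)\}, \tag{5}
$$
where $C$ depends only on $k$ and $m$. So the exponent of the saddlepoint approximation is correct for all data, on the whole closed domain.

No test, of whatever form, can improve on (4) by more than one power of the logarithm.

**Theorem 5.** *Let $p$ be a function of the responses and the allocation in complete block designs with $k$ treatments, such that $\mathbf P(p\le\alpha)\le\alpha$ for all responses and all $\alpha\ge0$. Suppose that $h$ is nondecreasing and that $p\le h(p_T)$ for all data and all linear $T$. Then, for $0<\alpha<1$,*
$$
h(\alpha)\ge\frac{\alpha\log^{k-2}(1/\alpha)}{(k-2)!}.
$$

**Remark.** We do not know whether some test attains the power $k-2$ for every $k$. The constants above are conservative. The bounds are not meant to replace the saddlepoint approximation at conventional levels when its conditions hold.

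## 5. Power results for $\Lambda$ and $F$

### 5.1. One outlying block

Nothing like (4) holds for $F$. Let $k=3$, and suppose that the observed responses before centering are $(0,1,-1)$ in each of $n$ blocks and $(n^2,0,0)$ in one further block.

Under permutation, let $R$ be the vector of totals from the first $n$ blocks, and let $J$ be the treatment that receives the outlier. Then $|S|^2=\frac23n^4+2n^2R_J+|R|^2$, while $|s|^2=\frac23n^4+2n^2$. Since $R_J$ is a sum of $n$ independent variables uniform on $\{-1,0,1\}$,
$$
p_F\ge\mathbf P(R_J\ge1)\ge\tfrac13\qquad\text{for every } n .
$$
On the other hand, taking $t=(0,0,-\theta)^T$ in (1) and letting $\theta\to\infty$ gives $\Lambda(s)\ge n\log3$. By (2), $p_\Lambda\le6e\lceil n\log3\rceil3^{-n}$, which is below $1.1\times10^{-7}$ when $n=20$.

### 5.2. Exact slopes

Consider complete blocks with responses
$$
X_{ij}=\beta_i+\mu_j+\varepsilon_{ij},
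$$
where the errors are independent, identically distributed and nondegenerate, with a finite mean. We write $P$ and $E$ for this model, and $X=\mu+\varepsilon$ for a generic block without its block effect. For $t,x\in\mathbf R^k$, with $x_\pi$ denoting $x$ permuted by $\pi$, define
$$
L(t,x)=t^Tx-\log\frac1{k!}\sum_\pi e^{t^Tx_\pi},\qquad
\Psi(t,\mu)=EL(t,X),\qquad \lambda(\mu)=\sup_t\Psi(t,\mu).
$$
Let $\Delta\in(0,\infty]$ be the diameter of the support of the errors. We say that the treatments *overlap* if two coordinates of $\mu$ differ by less than $\Delta$. This is automatic for unbounded errors. If all the differences exceed $\Delta$, every block ranks the treatments in the same way and $p_F=p_\Lambda=(k!)^{1-b}$.

**Theorem 6.** *The following limits hold almost surely as $b\to\infty$.*

(i) *For every $\mu$, $-b^{-1}\log p_\Lambda\to\lambda(\mu)$. For any sequence of quasi-convex statistics $T$, $\limsup\,(-b^{-1}\log p_T)\le\lambda(\mu)$.*

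(ii) *If the errors are normal, then $-b^{-1}\log p_F\to\lambda(\mu)$ for every $\mu$.*

(iii) *If $k\ge3$ and the errors are not normal, then*
$$
\limsup\,(-b^{-1}\log p_F)<\lambda(\mu)
$$
*for Lebesgue almost every $\mu$ for which the treatments overlap.*

In case (iii) the ratio $p_\Lambda/p_F$ tends to zero exponentially fast. The errors need not have a density or a variance, and their tails may be long or short. The theorem concerns fixed alternatives and small levels. It does not assert that $\Lambda$ has greater power at every fixed level and sample size.

## 6. Proofs of theorems of Section 3

We use the inequality of Fortuin, Kasteleyn and Ginibre (1971). If a positive probability $\nu$ on a finite distributive lattice satisfies $\nu(G\vee G')\nu(G\wedge G')\ge\nu(G)\nu(G')$, then any two nondecreasing functions have nonnegative covariance under $\nu$.

**Proof of Theorem 1.** Both $H$ and $H_l$ are sums over blocks, so it is enough to treat one block, with responses $a_1\le\dots\le a_n$. An allocation is a random bijection from $n$ labelled places, each carrying a treatment, to the units. Call a place upper if its treatment is among $1,\dots,l$, and lower otherwise. Suppose there are $r$ upper places. If $r$ is $0$ or $n$, then $U_l=0$ and there is nothing to prove.

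Let $G=\{u_1<\dots<u_r\}$ be the set of units in upper places. Then $U_l=a(G)$, where $a(G)=\sum_{u\in G}a_u$. Order these sets coordinatewise. They are closed under coordinatewise maxima and minima, so they form a distributive lattice. The function $a$ is nondecreasing and
$$
a(G\vee G')+a(G\wedge G')=a(G)+a(G').
$$
Hence $\nu(G)\propto e^{g_la(G)}$ satisfies the lattice condition with equality, and $H_l'(g_l)=E_\nu a$.

Choose $t$ with successive differences $g$. Write $t_j=t_{l+1}+g_l+(t_j-t_l)$ for $j\le l$, and $t_j=t_{l+1}+(t_j-t_{l+1})$ for $j>l$. After tilting by $e^{t^TS}$, the probability of $G$ is proportional to $\nu(G)A_1(G)A_2(G)$, where
$$
A_1(G)=\sum_\sigma\exp\sum_{v\text{ upper}}(t_{j(v)}-t_l)a_{\sigma(v)},\qquad
A_2(G)=\sum_{\sigma'}\exp\sum_{v\text{ lower}}(t_{j(v)}-t_{l+1})a_{\sigma'(v)} .
$$
Here $j(v)$ is the treatment of place $v$, $\sigma$ runs over bijections from the upper places to $G$, and $\sigma'$ runs over bijections from the lower places to $G^c$.

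The coefficients in $A_1$ are nonnegative, so $A_1$ is nondecreasing in $G$. The relation $G\le G'$ is equivalent to $|G\cap[u,n]|\le|G'\cap[u,n]|$ for all $u$, so taking complements reverses the order. The coefficients in $A_2$ are nonpositive, so $A_2$ is also nondecreasing in $G$. Therefore
$$
\frac{\partial H}{\partial g_l}(g)=\frac{E_\nu(aA_1A_2)}{E_\nu(A_1A_2)}\ge E_\nu a=H_l'(g_l).\qquad\square
$$

**Proof of Theorem 2.** Fix $B>0$ and define
$$
f(y)=\max_{g\in[0,B]^{k-1}}\{g^Ty-H(g)\},\qquad f_l(z)=\max_{0\le u\le B}\{uz-H_l(u)\}.
$$
These functions are continuous and nondecreasing, with $0\le f_l(y_l)\le f(y)$ and $f_l(z)\to\infty$ as $z\to\infty$. Since $H\ge0$, we have $f(y)=0$ for $y\le0$, where inequalities between vectors are coordinatewise. Markov's inequality gives
$$
\mathbf P(U\ge y)\le e^{-f(y)}. \tag{6}
$$

We first show that if $y\le y'$ differ only in coordinate $l$, then
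$$
f(y')-f(y)\le f_l(y_l')-f_l(y_l). \tag{7}
$$
Let $g$ attain the maximum in $f(y')$, and let $u$ attain the maximum in $f_l(y_l)$. If $g_l\le u$, then
$$
f(y')-f(y)\le g_l(y_l'-y_l)\le u(y_l'-y_l)\le f_l(y_l')-f_l(y_l).
$$
If $g_l>u$, let $\tilde g$ be $g$ with $g_l$ replaced by $u$. Integrating the inequality of Theorem 1 gives $H(g)-H(\tilde g)\ge H_l(g_l)-H_l(u)$. Using $\tilde g$ to bound $f(y)$ from below, we get
$$
f(y')-f(y)\le\{g_ly_l'-H_l(g_l)\}-\{uy_l-H_l(u)\}\le f_l(y_l')-f_l(y_l).
$$
This proves (7).

Let $N=\lceil x\rceil$. Let $z_l(0)\le0$ be the least value of $U_l$, and for $r=1,\dots,N-1$ choose $z_l(r)$ with $f_l(z_l(r))=r$. For $\mathbf r\in\{0,\dots,N-1\}^{k-2}$, put $z(\mathbf r)=(z_1(r_1),\dots,z_{k-2}(r_{k-2}))$ and
$$
\mathcal E_{\mathbf r}=\bigl\{(U_1,\dots,U_{k-2})\ge z(\mathbf r),\ \ f(z(\mathbf r),U_{k-1})\ge x-k+2\bigr\}.
$$
If $\mathcal E_{\mathbf r}$ is not empty, let $w$ be the least value of $U_{k-1}$ on it. Applying (6) at $(z(\mathbf r),w)$ gives $\mathbf P(\mathcal E_{\mathbf r})\le e^{k-2-x}$.

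These events cover $\{f(U)\ge x\}$. Indeed, if $f(U)\ge x$, the segment from $(z_1(0),\dots,z_{k-1}(0))$ to $U$ contains a point $y\le U$ with $f(y)=x$. For $l\le k-2$, let $r_l$ be the largest $r\le N-1$ with $z_l(r)\le y_l$. Since $f_l(y_l)\le x\le N$, we have $f_l(y_l)\le r_l+1$ in every case. By (7), lowering $y_l$ to $z_l(r_l)$ reduces $f$ by at most 1. Doing this for $l=1,\dots,k-2$, and then raising $y_{k-1}$ to $U_{k-1}$, shows that $\mathcal E_{\mathbf r}$ occurs. Hence
$$
\mathbf P\bigl(f(U)\ge x\bigr)\le(eN)^{k-2}e^{-x}.
$$

The same argument applies to each of the $k!$ orderings of the treatments. So (2) holds for the statistic $\Lambda_B$ obtained by restricting (1) to those $t$ whose ordered coordinates have gaps at most $B$. The sample space is finite and $\Lambda_B$ increases to $\Lambda$. Thus, for $0<x'<x$ and large $B$, the event $\Lambda(S)\ge x$ implies $\Lambda_B(S)\ge x'$. Letting $x'$ increase to $x$ proves (2). $\square$

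**Proof of Theorem 3.** Let block $i$ have responses $\eta^{2i},0,\dots,0$ before centering, where $\eta>0$. Let $J_i$ be the treatment that receives the nonzero response. The $J_i$ are independent and uniform, and
$$
t^TS-K(t)=\sum_{i=1}^b\log\frac{k\exp(t_{J_i}\eta^{2i})}{\sum_j\exp(t_j\eta^{2i})}.
$$
Let $\tau_j$ be the first $i$ with $J_i=j$, or $b+1$ if there is none, and take $t_j=-\eta^{1-2\tau_j}$. As $\eta\to0$, $t_j\eta^{2i}$ tends to $0$ if $\tau_j\le i$ and to $-\infty$ otherwise. So, if $r_i$ is the number of distinct values among $J_1,\dots,J_i$,
$$
\liminf_{\eta\to0}\Lambda(S)\ge Z_b=\sum_{i=1}^b\log(k/r_i).
$$
The supremum in the theorem is therefore at least $\mathbf P(Z_b>x)$.

As $b\to\infty$, $Z_b$ increases to $Z=\sum_{r=1}^{k-1}N_r\log(k/r)$, where $N_r$ is the number of $i\ge1$ with $r_i=r$. The $N_r$ are independent, and $\mathbf P(N_r>n)=(r/k)^n$ for integers $n\ge0$. Hence $\mathbf P(N_r\log(k/r)>z)\ge e^{-z}$ for $z\ge0$. So $Z$ is stochastically at least a sum of $k-1$ independent standard exponential variables, and $\mathbf P(Z>x)\ge Q_{2k-2}(2x)$. $\square$

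## 7. Proofs of theorems of Section 4

We need a lower bound for a one-dimensional tail. For random signs, Montgomery-Smith (1990) gave such bounds with constant factors in the threshold and the exponent, but here the exact exponent must be kept. We combine exponential tilting with the following inequality of Feige (2006). If $\xi_i$ are independent and nonnegative, with means at most $a$, where $a>0$, then $P(\sum\xi_i<E\sum\xi_i+a)\ge1/13$.

**Lemma 1.** *Let $D=\sum_{i=1}^bD_i$, where the $D_i$ are independent and each is drawn uniformly from a list of at most $N$ nonnegative numbers that includes $0$. Repetitions are allowed. For $d\ge0$, put $I=\sup_{\theta\ge0}\{-\theta d-\log Ee^{-\theta D}\}$. Then*
$$
P(D\le d)\ge\frac{e^{-I}}{676N^6(1+I)}.
$$

**Proof.** If $d=0$, then $P(D\le d)=e^{-I}$. So let $d>0$, and assume that $D$ is not identically zero. Put $\rho=1/(13N)$. By requiring the summand with the largest mean to vanish, and applying Feige's inequality to the others, we get
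$$
P(D\le ED)\ge\rho . \tag{8}
$$
This settles the case $d\ge ED$.

If $0<d<ED$, the supremum is attained at some $\theta>0$, and by rescaling we may take $\theta=1$. Let $\tilde P$ be the distribution tilted by $e^{-D}$. Under $\tilde P$ the $D_i$ are independent and $\tilde ED=d$. An entry $u$ of the $i$th list has probability $\tilde p_i(u)\le e^{-u}$, and a zero entry has probability at least $1/N$. So (8) holds for $\tilde P$ as well. With $W=d-D$,
$$
P(D\le d)=e^{-I}q,\qquad q=\tilde E(e^{-W};W\ge0).
$$
If $q\ge\rho^2/4$ we are done. Suppose not, and put $\omega=\log(1/q)>2$. We bound the covariance of $D$ and $\phi=\min(1,e^{-W})$ under $\tilde P$ in two ways.

First, $\tilde P(0\le W\le\omega/2)\le qe^{\omega/2}\le\rho/2$. So (8) gives $\tilde P(W>\omega/2)\ge\rho/2$. As $\tilde EW=0$,
$$
\operatorname{Cov}(D,\phi)=\tilde E\{W(1-e^{-W});W>0\}\ge\rho\omega/8. \tag{9}
$$

Second, let $h_i(u)=\tilde E(\phi\mid D_i=u)$. Restricting the expectation that defines $q$ to the event $D_i=0$ gives $\tilde E(e^{D-D_i-d};D-D_i\le d)\le Nq$. Hence, for $u>v\ge0$,
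$$
0\le h_i(u)-h_i(v)\le\min\{1,Nq(e^u-e^v)\}.
$$
Now
$$
\operatorname{Cov}(D_i,\phi)=\sum_{u>v}\tilde p_i(u)\tilde p_i(v)(u-v)\{h_i(u)-h_i(v)\},
$$
where the sum has at most $N^2/2$ terms. With $w=u-v$, each term is at most
$$
w\min\{e^{-w},Nq(1-e^{-w})\}\le Nq\omega\min(w,1)^2 .
$$
For the last inequality, use the second member of the minimum when $w\le\omega$ and the first when $w>\omega$.

Let $R_i$ be the largest entry of the $i$th list. Let $I_i$ be the Kullback–Leibler divergence of $\tilde p_i$ from the uniform distribution on the list, so that $\sum I_i=I$. The entries $0$ and $R_i$ have tilted probabilities differing by at least $\min(R_i,1)/(2N)$. Pinsker's inequality, which bounds $I_i$ below by half the squared $\ell_1$ distance, then gives $\min(R_i,1)^2\le8N^2I_i$. Summing over $i$,
$$
\operatorname{Cov}(D,\phi)\le4N^5q\omega I .
$$
Comparison with (9) gives $q\ge1/(416N^6I)$. $\square$

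**Proof of Theorem 4.** Fix $t$. Let $D_i$ be the amount by which the contribution of block $i$ to $t^TS$ falls short of its largest possible value. Lemma 1, with $N=m!$, gives
$$
\mathbf P(t^TS\ge t^Ts)\ge\frac{e^{-I(t)}}{C_m\{1+I(t)\}},\qquad
I(t)=\sup_{\theta\ge0}\{\theta t^Ts-K(\theta t)\}\le\Lambda(s). \tag{10}
$$
If $p_T=1$, then (3) is trivial. Otherwise, consider the convex hull of the support points $y$ with $T(y)<T(s)$. It is compact and, by quasi-convexity, does not contain $s$. So there is a $t$ with $t^Ty<t^Ts$ at all these points. Then $p_T\ge\mathbf P(t^TS\ge t^Ts)$, and (3) follows from (10).

For (4), put $x=\log(1/\alpha)$. If $\Lambda(s)>x$, then $p_\Lambda\le\mathbf P(\Lambda(S)\ge x)\le k!\,e^{k-2}(1+x)^{k-2}\alpha$. If $\Lambda(s)\le x$, then (2) and (3) give
$$
p_\Lambda\le k!\,e^{k-2}\{1+\Lambda(s)\}^{k-2}e^{-\Lambda(s)}\le k!\,e^{k-2}C_m(1+x)^{k-1}p_T .\qquad\square
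$$

**Proof of Theorem 5.** Put $x=\log(1/\alpha)$. If $\Lambda(s)>x$, then $t^Ts-K(t)>x$ for some $t$. By Markov's inequality, the statistic $T(y)=t^Ty$ then has $p_T\le\alpha$, and so $p\le h(\alpha)$. For all responses, therefore,
$$
\mathbf P(\Lambda(S)>x)\le\mathbf P(p\le h(\alpha))\le h(\alpha).
$$
The result follows from Theorem 3. $\square$

## 8. Proof of the theorem of Section 5

The function $L(t,x)$ is unchanged when a constant is added to all coordinates of $t$ or of $x$. When discussing limits we may therefore take $\beta_i=0$, $E\varepsilon_{ij}=0$ and $\sum\mu_j=0$, so that $s/b\to\mu$ almost surely. With $X_i$ the vector of responses in block $i$, we have $t^Ts-K(t)=b\Psi_b(t)$, where $\Psi_b(t)=b^{-1}\sum_iL(t,X_i)$. We write $z_+=\max(z,0)$.

**Proof of Theorem 6(i).** Let $d_l(x)\ge0$ be the sum of the $l$ largest coordinates of $x$ minus the sum of its first $l$ coordinates. For decreasing $t$ with gaps $g$,
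$$
L(t,x)=-g^Td(x)+r(g,x),\qquad r(g,x)=-\log\frac1{k!}\sum_\pi e^{-g^Td(x_\pi)}. \tag{11}
$$
Here $0\le r\le\log k!$, and $r$ extends continuously in $g$ to the compact set $[0,\infty]^{k-1}$. So the strong law holds for $r$ uniformly in $g$.

If $Ed_l(X)=0$, then $d_l(X_i)=0$ almost surely. If $Ed_l(X)>0$, then for large $b$ both $\Psi_b$ and $\Psi$ are negative unless $g_l\le2\log k!/Ed_l(X)$, and on that range the linear term converges uniformly. Treating each ordering of $t$ in this way gives
$$
\sup_t|\Psi_b(t)_+-\Psi(t,\mu)_+|\to0\qquad\text{almost surely}. \tag{12}
$$
Both functions vanish at $t=0$, so $\Lambda(s)/b\to\lambda(\mu)$. Part (i) now follows from (5) and (3). $\square$

**Proof of Theorem 6(ii).** Take the error variance to be 1. Since $\lambda(0)=0$, part (i) allows us to assume that $\mu\ne0$. Put $\kappa(t)=t^T\mu-\Psi(t,\mu)$, and let $\varphi_t$ be the average over $\pi$ of the normal densities with mean $t_\pi$ and identity covariance. By symmetry,
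$$
\kappa(t)-\tfrac12|t|^2=\int\varphi_\mu\log(\varphi_t/\varphi_0).
$$
By Jensen's inequality this is greatest at $t=\mu$. Hence $\nabla\kappa(\mu)=\mu$, so that $\lambda(\mu)=|\mu|^2-\kappa(\mu)$. It also follows that $\kappa(t)\le\kappa(\mu)$ whenever $|t|=|\mu|$.

Given $\eta>0$, choose a finite set $\mathcal N$ of vectors with sum zero and length $|\mu|$ such that $\max_{t\in\mathcal N}t^Ty\ge(1-\eta)|\mu||y|$ for all $y$ with sum zero. Then
$$
p_F\le\sum_{t\in\mathcal N}\exp\{K(t)-(1-\eta)|\mu||s|\}.
$$
Since $K(t)/b\to\kappa(t)$ on $\mathcal N$, we obtain $\liminf(-b^{-1}\log p_F)\ge\lambda(\mu)-\eta|\mu|^2$. Let $\eta\to0$ and use (i). $\square$

For (iii), let $\mathcal M_k$ be the set of $\mu\in\mathbf R^k$ with distinct coordinates for which the treatments overlap. If $\mu\in\mathcal M_k$ is decreasing, then $\mu_l-\mu_{l+1}<\Delta$ for some $l$, and so
$$
Ed_l(X)\ge E(X_{l+1}-X_l)_+>0 ,
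$$
where from now on $X_j$ denotes the $j$th coordinate of $X$. By (11), $\Psi(\theta t,\mu)\to-\infty$ as $\theta\to\infty$, uniformly for $t$ near $\mu$.

The function $\theta\mapsto\Psi(\theta\mu,\mu)$ is strictly concave, because $\mu^TX_\pi$ varies with $\pi$ unless all coordinates of $X$ are equal. Its derivative at zero is $\sum(\mu_j-\bar\mu)^2>0$. It therefore has a unique maximizer $c(\mu)\in(0,\infty)$. Put
$$
\lambda_0(\mu)=\Psi(c(\mu)\mu,\mu),\qquad \Gamma(\mu)=\nabla_t\Psi(c(\mu)\mu,\mu).
$$
Then $\lambda_0(\mu)\le\lambda(\mu)$. By concavity in $t$, equality holds exactly when $\Gamma(\mu)=0$.

**Lemma 2.** *If $k\ge3$ and $\lambda_0=\lambda$ throughout $\mathcal M_k$, then the errors are normal.*

**Proof of Theorem 6(iii).** Let $\mu\in\mathcal M_k$. We have $p_F\ge\mathbf P(s^TS\ge s^Ts)$. Apply (10) with $t=s/b$. By (12) and the uniform divergence noted above, $I(s/b)/b\to\lambda_0(\mu)$. Hence
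$$
\limsup\,(-b^{-1}\log p_F)\le\lambda_0(\mu).
$$
It remains to show that $\Gamma\ne0$ almost everywhere on $\mathcal M_k$.

We first check that $\Psi$ is real analytic near any $(t^0,\mu^0)$ with $t^0$ strictly decreasing. Given $\varepsilon$, let $\sigma$ put $x^0=\mu^0+\varepsilon$ in decreasing order. With $x=\mu+\varepsilon$ and $e_\pi=t^T(x_\sigma-x_\pi)$,
$$
L(t,x)=t^T(x-x_\sigma)+\log k!-\log\sum_\pi\exp(-e_\pi).
$$
At $(t^0,\mu^0)$ the value of $e_\pi$ is $e_\pi^0=\sum_lg_l^0d_l(x^0_\pi)\ge0$. The $d_l(x_\pi^0)$ are the partial sums of $x^0_\sigma-x^0_\pi$, so $|x^0_\sigma-x^0_\pi|\le Ce^0_\pi$, with $C$ independent of $\varepsilon$.

A complex perturbation of $(t^0,\mu^0)$ of small size $\eta$ therefore changes $e_\pi$ by $O(\eta(1+e_\pi^0))$, and changes $\exp(-e_\pi)$ by $O(\eta)$, uniformly in $\varepsilon$. As $1\le\sum_\pi\exp(-e_\pi^0)\le k!$, the logarithm is bounded and holomorphic on a neighborhood that does not depend on $\varepsilon$. The remaining terms form a polynomial with integrable coefficients. Taking expectations proves analyticity.

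The second derivative of $\Psi(\theta\mu,\mu)$ in $\theta$ is minus the expectation of a variance that is not almost surely zero. The implicit function theorem shows that $c$, and hence $\Gamma$, is analytic. The decreasing vectors in $\mathcal M_k$ form a connected open set, since the gaps can be shrunk until all are less than $\Delta$. By Lemma 2 and symmetry, $\Gamma$ does not vanish identically on this set. So its zeros have Lebesgue measure zero, and the same holds for every other ordering. $\square$

**Proof of Lemma 2.** We reduce the number of treatments, show that $c$ is constant for two treatments, and then identify the moments of the errors.

*Reduction.* Let $\nu\in\mathcal M_{k-1}$, $\mu=(M,\nu)$ and $c_M=c(\mu)$, where $M$ is large. Let $t'$ and $x'$ be $t$ and $x$ with the first coordinate deleted. Keeping only the permutations that fix 1 gives
$$
L(t,x)\le\log k+L(t',x').
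$$
If $t_1>\max t'$, the left side increases to the right side as $x_1\to\infty$. This is the kind of limit used for the boundary in Samonenko and Robinson (2015). Monotone convergence and the hypothesis give
$$
\log k+\lambda(\nu)\le\liminf_{M\to\infty}\lambda(\mu)=\liminf_{M\to\infty}\Psi(c_M\mu,\mu)\le\log k+\liminf_{M\to\infty}\Psi(c_M\nu,\nu).
$$
Hence $\lambda_0(\nu)=\lambda(\nu)$ and $c_M\to c(\nu)$. By induction we may suppose that $k=3$.

*An equation for three treatments.* Fix $0<\delta<\Delta$, and take $\nu=(0,-\delta)$ and $c=c(\nu)$. Put $Y=\varepsilon_2-\varepsilon_1$ and $Y'=\varepsilon_3-\varepsilon_1$. These have the same symmetric distribution. We shall prove that
$$
c=4\gamma_*,\qquad\text{where }\gamma_*=\sup\{\gamma\ge0:Ee^{\gamma Y^2}<\infty\}. \tag{13}
$$

The gaps of $c_M\mu$ are $g_1=c_MM$ and $g_2=c_M\delta$, so $g_1\sim g_1+g_2\sim cM$. Let
$$
V=X_1-X_2=M-Y,\qquad V'=X_1-X_3=M+\delta-Y'.
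$$
The first coordinate of the equation $\Gamma(\mu)=0$ reads $E\Phi=0$, where
$$
\Phi=w_2V+w_3V',\qquad w_j\propto e^{g_1X_j}\sum_{j'\ne j}e^{-g_2X_{j'}},\qquad w_1+w_2+w_3=1 .
$$
Each ratio $w_j/w_{j'}$ equals $e^{g(X_j-X_{j'})}$ for some $g\in[g_1,g_1+g_2]$. So, for some random $g$ in this interval,
$$
\Phi=(1-w_3)\psi_g(V)+w_3V',\qquad\text{where }\psi_g(v)=\frac v{1+e^{gv}} . \tag{14}
$$
Put $\zeta_g(v)=g^{-1}e^{-gv_+/2}$. Both $\psi_g$ and $\zeta_g$ are nonincreasing in $g$, and
$$
\min(v,0)\le\psi_g(v)\le v_+e^{-gv_+}\le\zeta_g(v).
$$

We shall integrate bounds on (14) against $e^{\gamma M^2}\,dM$. Let $0<2\gamma<a$, $M_0>0$ and $-\infty\le v_1<v_2\le\infty$. As $y\to\infty$,
$$
\int_{M\ge M_0,\ v_1<y(M-y)<v_2}e^{\gamma M^2}\psi_{aM}(M-y)\,dM=\frac{e^{\gamma y^2}}{y^2}\{J(v_1,v_2)+o(1)\}, \tag{15}
$$
where
$$
J(v_1,v_2)=\int_{v_1}^{v_2}\frac{ve^{2\gamma v}}{1+e^{av}}\,dv=\int_{v_1}^{v_2}\frac{ve^{(2\gamma-a/2)v}}{2\cosh(av/2)}\,dv .
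$$
To see this, substitute $M=y+v/y$. The normalized integrand is dominated by $|v|e^{\gamma v}$ for $v<0$ and by $ve^{(2\gamma-a)v}$ for $v>0$. The second form of $J$ shows that $J(-\infty,\infty)$ has the sign of $4\gamma-a$.

*Proof that $\gamma_*\ge c/4$.* Let $0<4\gamma<a<c$. Choose $M_0>4/(a\delta)$ so large that $g_1\ge aM$ for $M\ge M_0$. Put
$$
u=V'-\min(V,0)=\max(X_1,X_2)-X_3 .
$$
Then $u\ge V'$ and $w_3\le e^{-g_1u_+}$. So (14) gives $\Phi-\psi_g(V)\le w_3u\le\zeta_{g_1}(V')$. Hence $Eh_M(Y)\ge0$ for $M\ge M_0$, where
$$
h_M(y)=\psi_{aM}(M-y)+\zeta_{aM}(M+\delta-y).
$$
Let $B(y,M_1)=\int_{M_0}^{M_1}e^{\gamma M^2}h_M(y)\,dM$. Since $E|Y|<\infty$, Fubini's theorem gives $EB(Y,M_1)\ge0$ for finite $M_1$.

We claim that $B$ is bounded above, uniformly in both arguments. For $y\le y_0$, with $y_0$ fixed, this follows from $h_M(y)\le2\zeta_{aM}(M-y_0)$. For large $y$ we show that $B\le0$, in two cases.

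First let $M_1\le y-1/y$. Then $h_M(y)<0$ throughout the range of integration. Indeed, for $M\le y-\delta/2$ we have $h_M(y)\le-\delta/4+1/(aM_0)<0$. For the remaining $M$, the first term of $h_M$ is at most $-1/(2y)$ and the second is exponentially small in $y$.

Next let $M_1\ge y-1/y$. The contribution of $\psi$ to $B$ decreases in $M_1$ up to $M_1=y$ and increases afterwards. It is therefore at most the larger of its values at $M_1=y-1/y$ and $M_1=\infty$. By (15), both are asymptotic to negative multiples of $y^{-2}e^{\gamma y^2}$. The whole contribution of $\zeta$ is $O(ye^{\gamma(y-\delta)^2})$, because for $M\ge y-\delta$,
$$
\gamma M^2-\tfrac12aM(M+\delta-y)\le\gamma(y-\delta)^2-(\tfrac12a-2\gamma)M(M+\delta-y).
$$
This contribution is of smaller order, which proves the claim.

Fatou's lemma now gives $EB(Y,\infty)\ge0$. As $B$ is bounded above, $B(Y,\infty)$ is integrable. But $B(y,\infty)\sim J(-\infty,\infty)y^{-2}e^{\gamma y^2}$ as $y\to\infty$, and $Y$ is symmetric. Hence $\gamma_*\ge\gamma$, and so $\gamma_*\ge c/4$.

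*Proof that $\gamma_*\le c/4$.* Suppose not, and choose $a$ and $\gamma$ with $c<a<4\gamma<\min(4\gamma_*,2a)$. Choose $\eta\in(0,1)$ with $J(-\infty,0)+(1-\eta)J(0,\infty)>0$, and put $\tilde\psi_g=\psi_g-\eta(\psi_g)_+$. For $M\ge M_0$, with $M_0\ge1$ large, we have $g_1+g_2\le aM$, $e^{-g_1\delta/2}\le\eta$ and $1/g_1\le M$.

If $V'\ge\delta/2$, then $w_3\le\eta$, and (14) gives $\Phi\ge\tilde\psi_g(V)$. Otherwise $Y'>M+\delta/2$, and
$$
\Phi\ge\psi_g(V)-1/g_1-(Y'-M)\ge\tilde\psi_g(V)-Y'.
$$
Hence $E\tilde h_M(Y)\le0$ for $M\ge M_0$, where
$$
\tilde h_M(y)=\tilde\psi_{aM}(M-y)-y\,1\{y>M+\delta/2\}.
$$

Let $A(y)=\int_{M_0}^\infty e^{\gamma M^2}\tilde h_M(y)\,dM$. For $y\le M_0$ the integrand is positive. For $y>M_0$, $A(y)$ is at least the same integral taken from 1, since the integrand is negative for $M<y$. In that integral the indicator term contributes at most $y^2e^{\gamma(y-\delta/2)^2}$ in absolute value. By (15), the integral from 1 is therefore positive beyond some $y_0$ that does not depend on $M_0$. Taking $M_0\ge y_0$, we obtain $A(y)>0$ for all $y$.

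The same estimates show that the integral of $e^{\gamma M^2}|\tilde h_M(y)|$ is $O(e^{\gamma y^2})$ as $y\to\infty$. It is bounded for $y$ bounded above, because $\psi\le\zeta$ and $2\gamma<a$. Since $\gamma<\gamma_*$, Fubini's theorem applies and gives $EA(Y)\le0$. This contradiction proves (13).

*Identification of the errors.* By (13), $c$ does not depend on $\delta$, and $Y$ has all moments. The equation defining $c=c(0,-\delta)$ is $E\psi_{c\delta}(\delta-Y)=0$, that is,
$$
E\bigl[(\delta-Y)\tanh\{c\delta(\delta-Y)/2\}\bigr]=\delta,\qquad0<\delta<\Delta . \tag{16}
$$
For each $n$ we have $\tanh z=\sum_{j=1}^n\alpha_jz^{2j-1}+O(|z|^{2n+1})$ on the whole real line, and no $\alpha_j$ is zero. Expand the left side of (16) as $\delta\to0$. The coefficient of $\delta^{2n-1}$ is $\alpha_n(c/2)^{2n-1}EY^{2n}$ plus terms involving only lower moments. The odd moments vanish, so (16) determines all moments of $Y$.

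The normal distribution with mean zero and variance $2/c$ satisfies (16), because
$$
\psi_{c\delta}(v)\,e^{-c(v-\delta)^2/4}=\frac{v\,e^{-c(v^2+\delta^2)/4}}{2\cosh(c\delta v/2)}
$$
is odd in $v$. A normal distribution is determined by its moments, so $Y$ is normal. By the theorem of Cramér (1936), if a sum of two independent variables is normal, then so is each of them. As $Y=\varepsilon_2-\varepsilon_1$, the errors are normal. $\square$
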